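# The Price of Memory for High-Probability Regret in Lipschitz Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much regret a learner loses by having little memory in stochastic Lipschitz bandits on $([0,1]^d,\|\cdot\|_\infty)$, with $d$ fixed and 1-sub-Gaussian noise. We consider guarantees that hold with probability $1-\delta$, where $e^{-T^{1/5}}\le\delta\le1/T$.

In the worst case, the learner loses nothing to first order. The minimax regret is $(\kappa_d+o(1))\,T^{\frac{d+1}{d+2}}(\ln\frac1\delta)^{\frac1{d+2}}$, and every constant above $\kappa_d$ is attained with $O(\log T)$ bits. We characterize $\kappa_d$ variationally, show that $\kappa_1=3^{1/3}$, and locate every $\kappa_d$ to within 9%.

Instance by instance, the loss is unbounded. Let $\delta=1/T$, and allow any memory between $C\log T$ and $T^{\frac d{d+2}-\Omega(1)}$ bits. The best possible ratio to the instance-dependent bound of unrestricted learners is then $\Theta(\log T/\log\log T)$. The lower bound allows full adaptivity and free access to every arm, and it extends to finitely many arms.

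## 1 Introduction

In a Lipschitz bandit problem, a learner repeatedly pulls arms from a metric space and observes noisy rewards whose mean is Lipschitz in the arm. The classical algorithms record the regions they have ruled out, which takes space polynomial in the horizon $T$.

Zhu and Huang (2025) showed that this record can be dropped. Their algorithm Log-Li restarts its search at the coarsest scale in every round, and reaches the zooming-dimension regret rate with $O(\log T)$ bits. The restarts have a cost, which is visible in their experiments. Their analysis absorbs it into a constant, because a zooming-dimension bound grows geometrically from scale to scale. This leaves a basic question open:

*How much regret must a learner lose by forgetting?*

We answer it for high-probability guarantees, the kind proved for Log-Li. For worst-case regret, the price is a factor arbitrarily close to one. Proving this requires the exact asymptotic minimax regret, which to our knowledge was unknown even with unlimited memory and $d=1$. For instance-dependent regret, the price is $\Theta(\log T/\log\log T)$, and it persists up to polynomial memory. In particular, revisits like those of Log-Li are unavoidable.

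### 1.1 Problem Definitions and Preliminaries

The arm set is $[0,1]^d$ with the sup norm $\|\cdot\|$. Each arm $x$ has a fixed reward distribution with mean $\mu(x)\in[0,1]$, and $\mu$ is 1-Lipschitz. The noise $\xi$ satisfies $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2/2}$ for all $\lambda$. An instance is *Gaussian* if $\xi\sim N(0,1)$. Put $\mu^\star=\max\mu$, $\Delta(x)=\mu^\star-\mu(x)$ and $R(T)=\sum_{t\le T}\Delta(x_t)$. We write

$$L=\ln(1/\delta),\qquad \varepsilon=(L/T)^{\frac1{d+2}},\qquad K=\varepsilon^{-d}.$$

Thus $T\varepsilon=T^{\frac{d+1}{d+2}}L^{\frac1{d+2}}$. **Throughout, $T$ is sufficiently large and $\ln T\le L\le T^{1/5}$.** The constants $c,C>0$ depend only on $d$ unless stated otherwise.

An *$S$-bit algorithm* carries a state $M_t\in\{0,1\}^S$ between pulls. It chooses an arm from its state and updates the state from the reward. In our lower bounds, both maps may also depend on the time and on an unlimited random seed. Our algorithms need neither a free clock nor a stored seed.

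**Definition 1.** The *instance complexity* is

$$\Psi(\mu)=\inf_{0<r\le1}\Big\{Tr+L\int_{[0,1]^d}\frac{dx}{(\Delta(x)+r)^{d+1}}\Big\}.$$

This is the usual sum of zooming numbers over scales, written as an integral. We always have $\Psi\le2T\varepsilon$. For zooming dimension $d_z$ and zooming constant $C_z$, we have $\Psi=O\big(T^{\frac{d_z+1}{d_z+2}}(C_zL)^{\frac1{d_z+2}}\big)$.

**Definition 2.** Let $f:\mathbb R^d\to\mathbb R$ be 1-Lipschitz with period $p$ in every coordinate. A *design* is a locally finite measure $w$ with the same period. Write $\langle F\rangle_w=p^{-d}\int_{[0,p)^d}F\,dw$. The design *certifies* a level $\theta$ if

$$I_\theta(u):=\frac12\int\big(\theta-f(x)-\|x-u\|\big)_+^2\,dw(x)\ge1\quad\text{for all }u\in\mathbb R^d.$$

Define

$$\varphi(f)=\inf\{\langle\theta-f\rangle_w:\ \langle1\rangle_w=1,\ w\text{ certifies }\theta\},\qquad \kappa_d=\sup_{p,f}\varphi(f).$$

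The quantity $I_\theta(u)$ measures the evidence against a hidden peak of height $\theta$ at $u$. A certified level exceeds $\max f$, because $\theta-f(x)-\|x-u\|\le\theta-f(u)$.

### 1.2 Main Results

Let $\Lambda(x)=\ln(x+16)/\ln\ln(x+16)$.

**Instance-dependent upper bound.**

**Theorem 1.** *For every $S\ge C\log T$ there is an $S$-bit algorithm such that, on every instance, with probability at least $1-\delta$,*

$$R(T)\le C\,\Lambda(K/S)\,\Psi(\mu).$$

**Instance-dependent lower bound.**

**Theorem 2.** *Let $1\le S\le cK/L$. There is a number $G>0$ such that every $S$-bit algorithm has a Gaussian instance with $\Psi(\mu)\le G$ and*

$$\mathbb P\Big(R(T)>c\,\Lambda\big(K/(SL)\big)\,G\Big)>\delta.$$

The two bounds match when $C\log T\le S\le K/L^2$. They also show that regret $O(\Psi)$ on all instances requires $\Omega(K/L)$ bits, and that $O(K)$ bits suffice. The proof of Theorem 2 applies to ordinary bandits as well.

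**Corollary 1.** *Fix $\gamma\in(0,1)$ and $A\ge2$. Let $n$ be large and $n^2\le T\le n^A$. Every algorithm with at most $n^{1-\gamma}$ bits has an $n$-armed Gaussian instance, with means in $[0,1]$ and gaps $\Delta_i$, on which*

$$\mathbb P\Big(R(T)>c_{\gamma,A}\frac{\ln n}{\ln\ln n}\sum_{\Delta_i>0}\frac{\ln T}{\Delta_i}\Big)>\frac1T.$$

**Exact worst-case regret.**

**Theorem 3.** *Fix $\kappa>0$ and let $T\ge T_0(d,\kappa)$.*

*(a) If $\kappa>\kappa_d$, an algorithm with $O_{d,\kappa}(\log T)$ bits has $\mathbb P(R(T)>\kappa T\varepsilon)\le\delta$ on every instance.*

*(b) If $\kappa<\kappa_d$, every algorithm, with any amount of memory, has $\mathbb P(R(T)>\kappa T\varepsilon)>\delta$ on some Gaussian instance.*

**Theorem 4.** *We have $\kappa_1=3^{1/3}$. For every $d$, with $c_d=2^d/((d+1)(d+2))$,*

$$1\le\kappa_d\,c_d^{\frac1{d+2}}\le\Big(\frac{2d+3}{d+3}\Big)^{\frac1{d+2}}<1.09.$$

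On the unit interval, the minimax $(1-\delta)$-quantile of the regret is therefore $(1+o(1))\big(3T^2\ln\frac1\delta\big)^{1/3}$.

### 1.3 Other Related Work

**Lipschitz bandits.** The worst-case and zooming rates go back to Kleinberg (2004), Kleinberg et al. (2008) and Bubeck et al. (2011). Bounds by sums of zooming numbers appear in Slivkins (2014). Integral forms appear in Bachoc et al. (2021) for noiseless optimization, and in Potfer and Perchet (2026) for regret. These results leave constant or logarithmic gaps.

**Exact constants.** For a fixed finite set of arms, exact constants for logarithmic regret are known (Lai and Robbins, 1985; Graves and Lai, 1997). Magureanu et al. (2014) give the Lipschitz case, and Definition 2 is a continuum analogue of their covering program. In our setting the number of relevant cells grows polynomially with $T$, the level $\theta$ is itself optimized, and the learner cannot store the program's input.

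**Bandits in limited space.** The closest works are Zhu and Huang (2025) and Liau et al. (2018). The latter treat finitely many arms with a constant number of words. They lose a factor logarithmic in the inverse of the smallest gap, and save a doubly logarithmic factor by skipping scales. Algorithm 1 combines that device with Log-Li and a compressed list of cubes. Corollary 1 shows that a loss of this form is necessary for high-probability guarantees.

**Memory lower bounds.** The earlier memory–regret tradeoffs for stochastic bandits that we know of either restrict access to arms (Agarwal et al., 2022), restrict adaptivity (Huang et al., 2026; Lyu and Huang, 2026), or concern memory too small to name an arm (Zhu and Huang, 2025). Theorem 2 needs none of these restrictions. Our Lemma 7 is an adaptive, total-variation form of the score-function argument of Barnes et al. (2020).

## 2 Algorithms

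Both algorithms keep an incumbent arm $\hat x$ and a lower confidence bound $\ell$ on its mean. They stop after $T$ pulls.

Rewards are rounded *up* to multiples of $T^{-2}$ and truncated to $[-T,T]$, so that sums fit in $O(\log T)$ bits. Truncation occurs with probability $o(\delta)$, and we analyze the algorithms without it.

### 2.1 The Instance-Dependent Algorithm

A cube of depth $h$ is a dyadic cube of side $r_h=2^{-h}$. To *test* it, pull its center $n_h=\lceil32L4^h\rceil$ times and compute the average $\hat\mu$. If $\hat\mu-r_h>\ell$, set $\ell=\hat\mu-r_h$ and make the center the incumbent. The cube *survives* if $\hat\mu+2r_h\ge\ell$.

Let $h_0=\lceil\log_2(1/\varepsilon)\rceil$. Given integers $k,q\ge1$, the *window* is the set of depths with $|h-h_0|<k$. Only at these depths can the list of survivors be too long to store. A depth $h\ge1$ is a *target* if it lies outside the window or if $h\equiv h_0+k-1\pmod q$.

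> **Algorithm 1.** Start with $\ell=0$, any $\hat x$, and the list $\{[0,1]^d\}$. For each target $D$, in increasing order, run one round:
>
> 1. In depth-first order, test every child of a listed cube, and every child of a surviving cube of depth less than $D$.
> 2. If $D$ is outside the window, replace the list by the survivors of depth $D$. If there are none, play $\hat x$ until the end.

### 2.2 The Exactly Minimax Algorithm

An optimal design depends on the whole reward function. However, it can be approximated block by block, and blocks have only boundedly many shapes at the relevant precision. The algorithm therefore stores just a histogram of shapes. It re-estimates the shape of a block cheaply at each visit.

**Units.** Divide lengths and rewards by $\varepsilon$. The arms become $[0,N]^d$ with $N=1/\varepsilon$, and the mean becomes the 1-Lipschitz function $f(x)=\mu(\varepsilon x)/\varepsilon$, with maximum $f^\star$. Give each pull *mass* $\alpha=\varepsilon^2/L$, so the total mass is $K$. The *scaled regret* is

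$$\sum_t\alpha(f^\star-f(x_t))=K\cdot\frac{R(T)}{T\varepsilon}.$$

The scaled noise of one pull, multiplied by $\alpha$, has variance proxy $\alpha/L$.

**Constants.** Fix $\kappa>\kappa_d$. Choose a small $\eta$, then large $B,m,P$, and then small $w_0,\zeta$. None depends on $T$. The notation $O(\eta)$ hides dependence on $d$ and $\kappa$ only.

Partition $[0,N]^d$ into $J$ congruent cubic *blocks* of side between $m$ and $2m$. Partition each block into congruent cubes of side between $\eta$ and $2\eta$, and call their centers the block's *grid* $\Gamma$. We identify the grids of different blocks by translation.

**Subroutines.** These use a reference level $v$. Masses are rounded up to multiples of $\alpha$.

- **Probe$(x,w)$.** Pull $x$ and accumulate the *deficit* $D=\sum\alpha(v-Y)$, where $Y$ is the scaled reward. Stop when mass $w$ has been used or when $D\ge\kappa w$. Output $\min(\kappa,D/w)$.
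- **Label a block.** Probe every $x\in\Gamma$ with mass $w_0$. Let $\tau(x)$ be the positive part of the output, rounded down to a multiple of $\eta$. The label is the vector $\tau$.
- **Inspect a block.** Probe every $x\in\Gamma$ with mass $32/\eta^2$. Whenever an output $a$ has $v-a-\eta>\ell$, set $\ell=v-a-\eta$ and $\hat x=x$.

Given counts $n_\tau$, a *plan* consists of a multiple $\sigma$ of $\eta$ in $[0,\kappa]$ and masses $w_\tau(x)\ge\eta/|\Gamma|$ such that

$$\frac12\sum_{x\in\Gamma}w_\tau(x)\big(\sigma+\tau(x)-3\eta-\|x-u\|\big)_+^2\ge1+\eta\quad\text{for all }\tau\text{ and }u\in\Gamma,\tag{1}$$

$$\sum_{\tau,x}n_\tau w_\tau(x)\le(1-3\eta)K,\qquad \sigma K+\sum_{\tau,x}n_\tau w_\tau(x)\tau(x)\le\kappa K.\tag{2}$$

> **Algorithm 2.**
>
> 1. **Coarse search.** Run Algorithm 1 with every depth a target, never replacing the list, through a depth $D$ with $r_D\in[B\varepsilon,2B\varepsilon]$. This is essentially Log-Li. Convert $\ell$ and $\hat x$ to scaled units.
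> 2. **Reference.** Set $v=\ell$ and inspect $\lceil3L/\zeta\rceil$ independent uniform blocks. Then set $v=\ell+2\eta$ permanently.
> 3. **Census.** Label every block. For every possible label $\tau$, let $n_\tau$ be its count plus $\lceil\sqrt\zeta J\rceil$. Compute a plan. If none exists, go to step 5.
> 4. **Passes.** For $j=1,\dots,P$, visit every block. Label it afresh, obtaining $\tau$, and run the *check* Probe$(x,w_\tau(x)/P)$ at each $x\in\Gamma$. If some check outputs less than $\tau(x)-2\eta$, inspect the block. After pass $j$, go to step 5 if $j\big(1+(\ell-v-\sigma)_+/\kappa\big)\ge P$.
> 5. **Cleanup.** Play $\hat x$ until the end.

## 3 Space and Regret Analysis

### 3.1 Space Analysis

**Lemma 1.** *Algorithm 1 uses $O(\log T+K2^{-k})$ bits when $k=O(\log T)$. Algorithm 2 uses $O(\log T)$ bits.*

*Proof.* Algorithm 1 stores at most two lists, together with the current cube, the incumbent and a constant number of counters.

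A list of depth $h_0-j$ fits in a bitmap of at most $2^dK2^{-dj}$ bits. A list of depth $h=h_0+j$ has at most $T/n_h\le K4^{-j}$ entries, drawn from at most $2^dK2^{dj}$ cubes. The cubes are met in a fixed order, so we can encode differences of successive indices in $O(K4^{-j}(j+1))$ bits. Apart from the initial list, lists are formed only for $j\ge k$.

Algorithm 2 has boundedly many labels, so its histogram takes $O(\log T)$ bits. A plan is computed from the histogram by boundedly many linear programs of bounded size. Everything else is a bounded number of indices and sums. ∎

### 3.2 Regret Analysis of Algorithm 1

A completed test errs by more than $r_h$ with probability at most $2e^{-4L}$, rounding included. So all tests are accurate except with probability $2Te^{-4L}=o(\delta)$. We assume that they are.

**Lemma 2.** *Consider a round whose preceding target is $D$, with $D=0$ for the first round. Then $\mu^\star-3r_D\le\ell\le\mu(\hat x)$. Every point of a cube tested at depth $h$ has gap at most $28r_{h'}$, where $h'=\min(h,D+1)$.*

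*Proof.* Accuracy gives $\ell\le\mu(\hat x)\le\mu^\star$. Hence cubes containing a maximizer always survive. Testing one at depth $D$ gives $\ell\ge\mu^\star-3r_D$, and for $D=0$ this inequality is trivial.

A survivor of depth $h$ has center value at least $\ell-3r_h$. Its points therefore have gap at most $7r_{\min(h,D)}$. This proves the claim for children of survivors.

If $h-1\ge1$ is outside the window, the target preceding it is $h-2$. A listed cube of depth $h-1$ thus has gaps at most $7r_{h-2}=28r_h$, and the same holds for the root. Since $h\le D+1$ in this case, the claim follows for children of listed cubes. ∎

*Proof of Theorem 1.* By Lemma 1, some $k=O(\log(2+K/S))$ respects the memory budget. Put

$$a_h=L\,r_h^{-(d+1)}\operatorname{vol}\{\Delta\le28r_h\}.$$

By Lemma 2, the depth-$h$ tests of one round cost at most

$$\frac{\operatorname{vol}\{\Delta\le28r_{h'}\}}{r_h^d}\cdot n_h\cdot28r_{h'}\le C\,2^{(d+2)(h-h')}a_{h'}.$$

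Fix $r\in(0,1]$. Tests with $r_{h'}<r$ cost at most $28rT$ in total. Each depth is tested in at most $2k/q+2$ rounds, which bounds the multiplicity of the terms with $h=h'$. The terms with $h>h'$ contribute at most $C2^{(d+2)q}a_{D+1}$ in a round, and different rounds have different $D$. Therefore

$$R(T)\le28rT+C\big(k/q+2^{(d+2)q}\big)\sum_{r_h\ge r}a_h.$$

Summing a geometric series at each $x$ gives $\sum_{r_h\ge r}a_h\le CL\int(\Delta+r)^{-(d+1)}$. Take $q=\max\{1,\lfloor\log_2k/(2d+4)\rfloor\}$. The factor in parentheses is then $O(\Lambda(K/S))$. Minimize over $r$. ∎

### 3.3 Regret Analysis of Algorithm 2

Call a probe at $x$ *accurate* if its output is within $\eta$ of $\min(v-f(x),\kappa)$. Part (b) of the next lemma shows that higher peaks are found faster, by exactly the factor needed to offset their higher regret.

**Lemma 3.** *Consider a probe of mass $w$ at $x$, and put $\gamma=v-f(x)$.*

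*(a) It is accurate except with probability $2e^{-Lw\eta^2/8}$.*

*(b) If $a\le\kappa$, $0\le b\le2\kappa$, $z\ge0$ and $\gamma\le a-b-z$, then*

$$\mathbb P(\text{output}\ge a)\le\exp\Big(-Lw\,\frac{b^2}2\Big(1+\frac z\kappa\Big)\Big).$$

*Proof.* (a) By the sub-Gaussian maximal inequality, outside the stated probability all partial noise sums are at most $\eta w/2$ in absolute value. Rounding adds less than $\eta w/2$. If the probe runs to the end, it is accurate. If it stops early, at mass $w'$, then $\kappa w\le\gamma w'+\eta w$. Hence $\gamma\ge\kappa-\eta$, and the output $\kappa$ is accurate.

(b) Let $D'$ be the deficit computed from unrounded rewards, so $D'\ge D$. Let $w'$ be the mass used. For $\lambda\ge0$, optional stopping gives $\mathbb Ee^{LV}\le1$, where

$$V=\lambda D'-w'(\lambda\gamma+\lambda^2/2).$$

If the output is at least $a$, then either $w'=w$ and $D'\ge aw$, or $D'\ge\kappa w$. Since $V$ is affine in $w'\in[0,w]$, both cases give

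$$V\ge w\min\{\lambda\kappa,\ \lambda(b+z-\lambda/2)\}.$$

Take $\lambda=b(1+z/\kappa)$. Because $b\le2\kappa$, both entries of the minimum are at least $\lambda b/2$. Apply Markov's inequality. ∎

After step 2, define the 1-Lipschitz function $g=\min\{(v-f)_+,\kappa\}$. A *sweep* is the census or a pass. A block is *clean* in a sweep if $f\le v$ on its grid and all its label probes and checks in that sweep are accurate. In a clean block,

$$g-2\eta\le\tau\le g+\eta,\qquad\text{and each check outputs a value in }[\tau-2\eta,\ \tau+3\eta].\tag{3}$$

In particular, a clean block is not inspected.

**Lemma 4.** *Except with probability $o(\delta)$, the following hold.*

1. *Step 1 has mass and scaled regret at most $\eta K$. Afterwards $f^\star-v\le6B$.*
2. *We always have $\ell\le f(\hat x)$. After an inspection, $\ell\ge f(x)-2\eta$ on the inspected grid.*
3. *Each sweep has at most $2\zeta J$ unclean blocks, and at most $n_\tau$ blocks with label $\tau$.*
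4. *Labels and inspections have total mass at most $\eta K/(1+6B+\kappa)$. Step 5 is reached before time $T$.*
5. *The scaled regret of all probes is at most $o(K)$ plus the sum, over probes, of $(f^\star-v)\cdot(\text{mass used})+w\cdot(\text{output})$.*

*Proof.* In proving items 1–4 we let steps 1–4 run regardless of the horizon. Item 4 then shows that they fit.

(1) Lemma 2 and geometric summation bound the regret by $CLr_D^{-(d+1)}$ and the number of pulls by $CLr_D^{-(d+2)}$. For large $B$, these are at most $\eta T\varepsilon$ and $\eta T$. In the original units we also have $\mu^\star-\ell\le3r_D\le6B\varepsilon$.

(2) Each inspection probe is inaccurate with probability at most $2e^{-4L}$, so we may assume all are accurate. Since $\ell\ge v-2\eta$, an update requires an output $a<\eta$. Accuracy then gives $f(x)\ge v-a-\eta$. Every accurate output also satisfies $v-a-\eta\ge f(x)-2\eta$.

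(3) Order the blocks by the maximum of $f$ on their grids. Except with probability $e^{-3L}$, step 2 inspects one of the top $\lceil\zeta J\rceil$. Then at most $\zeta J$ grids contain a point with $f>v$.

Every probe has mass bounded below by a constant, so it is inaccurate with probability $o(1)$. Given $v$ and the history before a sweep, the labels and checks of different blocks in that sweep are independent. The label of a given block has the same law in every sweep. Hoeffding's inequality gives both claims with failure probability $e^{-\Omega(K)}$. This is $o(\delta)$, because $K/L\ge T^{1/15}$.

(4) We have $J|\Gamma|\le K\eta^{-d}$. The mass in question is therefore at most

$$o(K)+K\eta^{-d}\big((P+1)w_0+64P\zeta/\eta^2\big),$$

which is small enough for small $w_0$ and $\zeta$. By (2), the checks have mass at most $(1-3\eta)K+o(K)$. The total mass before step 5 is thus less than $K$.

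(5) Write $f^\star-f(x)=(f^\star-v)+(v-Y)+(Y-f(x))$. Except with probability $o(\delta)$, the $\alpha$-weighted sum of the last terms is $O(\sqrt K)$, and every unscaled noise value has magnitude at most $3\sqrt L$. One pull then changes a deficit by $O(\varepsilon)$. So each final deficit is at most $w\cdot(\text{output})+O(\varepsilon)$. There are $O(K)$ probes. ∎

**Lemma 5.** *On the event of Lemma 4, a plan exists.*

*Proof.* Extend $g$ by reflection to a $2N$-periodic function, and apply Definition 2 to $-g$. We obtain a design $w$ with $\langle1\rangle_w=1$ that certifies a level $\theta$ with

$$\theta+\langle g\rangle_w\le\kappa_d+\eta.$$

After averaging $w$ over coordinate reflections, its restriction to $(0,N)^d$ has mass at most $K$ and satisfies $\theta K+\int g\,dw\le(\kappa_d+\eta)K$. Also $\theta>-g(\hat x)\ge-2\eta$ and $\theta+g\le2\kappa$.

Let $\sigma$ be $\theta+7\eta+7\kappa\eta$, rounded up to a multiple of $\eta$. For small $\eta$ we have $5\eta\le\sigma\le\kappa$. Regard the extra counts in step 3 as fictitious blocks. We give every real or fictitious block a measure on $\Gamma$ that satisfies (1) for its label.

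*Interior points of clean blocks.* Restrict $w$ to the interior of a block that is clean in the census. Move each point $x$ to a nearest grid point $x'$, and multiply the masses by $1-5\eta$.

Let $u\in\Gamma$ be at distance at least $2\kappa$ from the block's boundary. Every $x$ with $b:=\theta+g(x)-\|x-u\|>0$ lies in the block's interior. By (3),

$$\sigma+\tau(x')-3\eta-\|x'-u\|\ge b+7\kappa\eta.$$

Since $b\le2\kappa$, the square of the right side is at least $(1+7\eta)b^2$. As $(1-5\eta)(1+7\eta)\ge1+\eta$, condition (1) holds at $u$.

*All other grid points.* These lie near a boundary, or in an unclean or fictitious block. Put mass $\eta^{-2}$ at each such $u$. This alone gives (1) at $u$, since $\sigma-3\eta\ge2\eta$. For large $m$ and then small $\zeta$, the added mass is at most $\eta K$.

Finally, add $\eta/|\Gamma|$ at every grid point, which is at most $\eta K$ in total. The whole mass is at most $(1-3\eta)K$. By (3), $\sigma K$ plus the $\tau$-weighted mass is at most $(\kappa_d+O(\eta))K\le\kappa K$.

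Let $w_\tau$ be the average of these measures over the $n_\tau$ blocks labelled $\tau$. Conditions (1) and (2) are linear in the masses, so this is a plan. ∎

*Proof of Theorem 3(a).* Work on the event of Lemma 4. Step 1, the labels and the inspections have scaled regret $O(\eta)K$.

Since $n_\tau\ge\sqrt\zeta J$, each $w_\tau$ has total mass at most $K/(\sqrt\zeta J)$. The checks in unclean blocks therefore have mass at most $2\sqrt\zeta K/P+o(K)$ per pass. Together with (2) and (3), this shows that the checks of one pass have mass at most $K/P$ and satisfy

$$\sum w\cdot(\text{output})\le(\kappa-\sigma+O(\eta))K/P.\tag{4}$$

Put $z=f^\star-v-\sigma\le6B$. This number is determined before the first pass.

*Case $z\le0$.* Here $f^\star-v\le\sigma$, and the cleanup arm has $f(\hat x)\ge v-2\eta$. By (4), the checks and the cleanup cost at most

$$\sigma K+(\kappa-\sigma+O(\eta))K=(\kappa+O(\eta))K.$$

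*Case $z>0$.* Take a block containing a maximizer, and a grid point $u$ of that block within $\eta$ of the maximizer. For any label $\tau$, put $b=\sigma+\tau(x)-3\eta-\|x-u\|\le2\kappa$. The Lipschitz condition gives

$$v-f(x)\le(\tau(x)-2\eta)-b-z.$$

Apply Lemma 3(b) at the points with $b>0$, and use (1). Whatever label it receives, the block escapes inspection in a pass with conditional probability at most

$$\exp\big(-(L/P)(1+\eta)(1+z/\kappa)\big).$$

Since $\ell\le f^\star$, the algorithm runs at least $j_0=\lceil P\kappa/(\kappa+z)\rceil$ passes. Except with probability $\delta^{1+\eta}=o(\delta)$, the block is inspected during the first $j_0$ passes.

From then on $\ell\ge f^\star-3\eta$. So the cleanup costs at most $3\eta K$, and the number $j$ of passes satisfies

$$\frac jP\le\frac1P+\frac\kappa{\kappa+(z-3\eta)_+}.$$

By (4), the checks cost at most $(j/P)(\kappa+z+O(\eta))K$. This is at most $(\kappa+O(\eta))K$ once $P\ge(\kappa+6B)/\eta$.

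Thus $R(T)\le(\kappa+O(\eta))T\varepsilon$ with probability $1-o(\delta)$. To obtain the stated constant, run the algorithm with a parameter strictly between $\kappa_d$ and that constant, and take $\eta$ small. ∎

## 4 Lower Bounds

Both lower bounds use a standard change of measure.

**Lemma 6.** *Let $\mathbb P,\mathbb P'$ be the laws of a run with Gaussian noise and possibly time-dependent means $\mu_i,\mu_i'$. Put $Z=\frac12\sum_{i\le t}(\mu_i-\mu_i')^2(x_i)$. Suppose that $E$ is determined by the first $t$ pulls, that $\mathbb P(E)\ge p_0$, and that $Z\le Z_0$ on $E$. Then*

$$\mathbb P'(E)\ge\frac{p_0}2\exp\Big(-Z_0-2\sqrt{Z_0\ln(2/p_0)}\Big).$$

*Proof.* Under $\mathbb P$, the log-likelihood ratio is $Z+W$, where $W=\sum_{i\le t}(\mu_i-\mu_i')(x_i)\xi_i$. Since $\mathbb Ee^{\lambda W-\lambda^2Z}=1$, we have $\mathbb P(W>y,\,Z\le Z_0)\le e^{-y^2/(4Z_0)}$. Choose $y$ to make this $p_0/2$, and integrate the likelihood ratio over $E\cap\{W\le y\}$. ∎

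### 4.1 Hard Case

The instance consists of many peaks with independent uniform heights. Through noise, a peak that is slightly higher than all the others can look merely good before some time $t$, and bad afterwards. A learner with little memory cannot tell it from a peak that always looked bad. It must therefore keep re-examining the bad peaks at full confidence.

Let $X=K/(SL)$, which exceeds a large constant. Put

$$n_1=\lfloor\varepsilon^{-1}X^{-1/(4d+4)}\rfloor,\qquad n=n_1^d-1,\qquad s=\frac1{4n_1},$$

$$G_0=\frac{Ln}s,\qquad\rho=\frac{Ts^2}{Ln},\qquad k=\ln\rho.$$

Then $n\asymp KX^{-d/(4d+4)}$ and $\rho\asymp X^{(d+2)/(4d+4)}$. Hence $k\asymp\ln X$ and

$$\frac{s^2TS}{n^2}=\frac{\rho LS}n\le CX^{-1/2}\le\frac1{50}.\tag{5}$$

In particular, $\rho\le n$.

Partition $[0,1]^d$ into cubes $0,\dots,n$ of side $4s$, with centers $o_u$. For $g\in[-s,s]^n$, set $g_0=0$ and define

$$\mu_g(x)=\tfrac12-s+(s-g_u)\beta(x),\qquad\beta(x)=1-\frac{\|x-o_u\|}{2s},\qquad x\text{ in cube }u.$$

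This function is 1-Lipschitz, and its peak in cube $u$ has height $\frac12-g_u$. Under the *prior*, $g_1,\dots,g_n$ are independent and uniform on $[0,s]$.

Let $r=s/\rho$, so $Tr=G_0$ and $L/r\le G_0$. Write $g_{-u}$ for the coordinates other than $g_u$. Call $g_{-u}\in[0,s]^{n-1}$ *typical* if

$$\sum_{u'\ne0,u}\frac1{g_{u'}+r}\le\frac{10n}s\ln(1+\rho).$$

By Markov's inequality, this has prior probability at least $0.9$.

Suppose that $g_{-u}$ is typical and $g_u\in[-s,s]$ is arbitrary. In every cube $u'$ we have $\Delta(x)\ge(g_{u'})_+/2+\|x-o_{u'}\|/4$. That cube therefore contributes at most $C/((g_{u'})_++r)$ to the integral in Definition 1. Consequently,

$$\Psi(\mu_g)\le G:=C_1kG_0.\tag{6}$$

### 4.2 Proof of Theorem 2

We first show that the memory state says little about a typical peak, *even given the exact heights of all other peaks*. This conditioning matters because the learner can measure those peaks again later. An entropy count would not suffice, since a short checksum of discrete heights determines each height from the rest.

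**Lemma 7.** *Fix $t\le T$ and $\gamma,\gamma'\in[0,s]$. Draw $u$ uniformly from $\{1,\dots,n\}$, and draw $g_{-u}$ from the prior. The laws of $(u,g_{-u},\text{seed},M_t)$ under $g_u=\gamma$ and under $g_u=\gamma'$ are within total variation distance $0.1$.*

*Proof.* Fix the seed, and let $\pi_g(m)=\mathbb P_g(M_t=m)$. Differentiating the Gaussian likelihood gives

$$\frac{\partial\pi_g(m)}{\partial g_u}=\mathbb E_g\big[V_u\mathbf 1\{M_t=m\}\big],\qquad V_u=-\sum_{i\le t:\ x_i\text{ in cube }u}\beta(x_i)\xi_i.$$

Fix $g$. Let $e_u(m)$ be the sign of this derivative, and put $W_m=\sum_ue_u(m)V_u$. For each fixed $m$, the variable $W_m$ is a sum of the $\xi_i$ with predictable coefficients in $[-1,1]$. It is therefore sub-Gaussian with variance proxy $t$, and

$$\sum_u\sum_m\Big|\frac{\partial\pi_g(m)}{\partial g_u}\Big|=\mathbb E_gW_{M_t}\le\mathbb E_g\max_mW_m\le\sqrt{2tS\ln2}.$$

For fixed $u$ and $g_{-u}$, the distance in question is at most $\frac12\int_0^s\sum_m|\partial\pi_g(m)/\partial g_u|\,dg_u$. Averaging over $u$, $g_{-u}$ and the seed bounds it by $\frac s{2n}\sqrt{2TS\ln2}$. This is below $0.1$ by (5). ∎

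Suppose now that, for some $\lambda\le k$,

$$\mathbb P(R(T)>\lambda G)\le\delta\quad\text{on all Gaussian instances with }\Psi\le G.\tag{7}$$

Put $a=1/50$ and $Q=\lceil(C_1k^2+2)/a\rceil+1$.

**Lemma 8.** *Let $t\ge T/(2\sqrt\rho)$, $Qt\le t'\le T$ and $z=aG_0/t$. Then $z\le s/\sqrt\rho$. Fix $\gamma\in[z,s]$, draw $u$ and $g_{-u}$ as in Lemma 7, and set $g_u=\gamma$. With probability at least $1/2$, cube $u$ is pulled more than $aL/\gamma^2$ times during $(t,t']$.*

*Proof.* The first claim follows from $z/s=aT/(\rho t)$. Suppose that the second fails.

Consider a hybrid run. Up to time $t$, the coordinate $g_u$ equals $\gamma'$, drawn uniformly from $[0,z]$. After time $t$ it equals $\gamma$. Let $N_1$ and $N_2$ count the pulls of cube $u$ in $[1,t]$ and $(t,t']$.

Up to time $t$, the hybrid is the prior conditioned on $g_u\le z$, an event of probability $z/s$. The cubes share $t$ pulls, so $\mathbb EN_1\le ts/(nz)=aL/z^2$. Thus $N_1\le10aL/z^2$ with probability at least $0.9$.

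Given $(u,g_{-u},\text{seed},M_t)$, the hybrid continues exactly like the run with $g_u=\gamma$ throughout. By Lemma 7, $N_2\le aL/\gamma^2$ with probability at least $0.4$.

Since $g_{-u}$ is typical with probability at least $0.9$, we can fix $u$, $\gamma'$ and a typical $g_{-u}$ for which

$$E=\{N_1\le10aL/z^2,\ N_2\le aL/\gamma^2\}$$

has hybrid probability at least $0.2$.

Let $\nu$ be the stationary instance with this $g_{-u}$ and with $g_u=-z$. It differs from the hybrid only in cube $u$, by at most $2z$ up to time $t$ and by at most $2\gamma$ afterwards. On $E$ we therefore have

$$Z\le2z^2N_1+2\gamma^2N_2\le22aL<L/2.$$

Lemma 6 gives $\mathbb P_\nu(E)>\delta$.

Under $\nu$, each pull outside cube $u$ has gap at least $z$. Also $aL/z=ts/n\le G_0\rho/n\le G_0$. So on $E$,

$$R(T)\ge z(t'-t-N_2)\ge a(Q-1)G_0-G_0>C_1k^2G_0\ge\lambda G.$$

This contradicts (6) and (7). ∎

*Proof of Theorem 2.* Apply Lemma 8 to the disjoint intervals

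$$\big(\lfloor TQ^{-j}\rfloor,\ \lfloor TQ^{-j+1}\rfloor\big],\qquad1\le j\le\frac k{2\ln Q}.$$

There are at least $ck/\ln k$ of them.

Draw $g$ from the prior. A pull in cube $u$ costs at least $g_u$. In the setting of Lemma 8, with probability at least $0.4$ the stated number of pulls occurs and $g_{-u}$ is typical. By (6), each interval therefore contributes at least

$$n\int_z^s0.4\,\gamma\,\frac{aL}{\gamma^2}\,\frac{d\gamma}s=0.4\,aG_0\ln\frac sz\ge0.2\,aG_0k$$

to $\mathbb E[R(T)\mathbf 1\{\Psi\le G\}]$. This expectation is thus at least $cG_0k^2/\ln k$.

By (7), the same expectation is at most $\lambda G+\delta T\le\lambda C_1kG_0+1$. Hence (7) forces $\lambda\ge ck/\ln k$. Since $k\asymp\ln X$, the theorem follows. ∎

*Proof of Corollary 1.* Use the same proof with each cube replaced by one arm, $\beta=1$ and $s=1/2$. Use $\lceil n^{1+\gamma/2}\rceil$ in place of $T$ in the definition of $\rho$ and in the choice of intervals. Then the bound $1/50$ in (5) holds, and $k\asymp\ln n$.

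Call $g_{-u}$ typical if $\sum_{u'\ne0,u}1/g_{u'}\le Cn\ln n$. With probability at least $0.98$, no coordinate is below $1/(100n)$. Markov's inequality for the truncated sum then shows that $g_{-u}$ is typical with probability at least $0.9$.

The proof uses (6) only for $g_u=-z$ and $g_u\ge z$, where $1/z\le\rho/(as)=O(n)$. All these instances have $L\sum_{\Delta_i>0}1/\Delta_i=O(Ln\ln n)=O(kG_0)$. This replaces (6), and the rest is unchanged. ∎

### 4.3 Proof of Theorem 3(b)

Choose $\eta>0$ and a $p$-periodic $f$ with $\max f=0$ and $\varphi(f)>\kappa+4\eta$. Constants in this proof may depend on these choices. Let $\mu(x)=\frac12+\varepsilon f(x/\varepsilon)$, and suppose that the algorithm has $\mathbb P(R(T)>\kappa T\varepsilon)\le\delta$ on all Gaussian instances.

Under $\mu$, there is $\rho_0\in[0,\kappa]$ such that

$$E=\{R(T)/(T\varepsilon)\in[\rho_0,\rho_0+\eta]\}$$

has probability bounded below by a positive constant. Let $\bar w$ be the expected empirical distribution of the points $x_t/\varepsilon$, conditional on $E$. Let $w$ be $p^d$ times the sum of the translates of $\bar w$ by $p\mathbb Z^d$. Then $\langle1\rangle_w=1$ and $\langle-f\rangle_w\le\rho_0+\eta$.

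Put $\theta=\kappa+2\eta-\rho_0>0$. Since $\langle\theta+\eta-f\rangle_w<\varphi(f)$, some $u$ has $I_{\theta+\eta}(u)<1$. Since $\theta-f\le H:=\kappa+2\eta+p$, we have $I_{\theta+\eta}\ge(1+2\eta/H)I_\theta$. Hence $I_\theta(u)\le1-4c$ for a constant $c>0$.

Now $I_\theta(u)$ is $p^d$ times a sum over the translates of $u$, and at least $\lfloor N/p\rfloor^d$ of them lie in $[0,N]^d$. For large $N$, one such translate $u'$ satisfies

$$\frac K2\int(\theta-f(x)-\|x-u'\|)_+^2\,d\bar w(x)\le1-2c.$$

Define $\nu(x)=\max\{\mu(x),\frac12+\varepsilon\theta-\|x-\varepsilon u'\|\}$ and $Z=\frac12\sum_t(\nu-\mu)^2(x_t)$. As $T\varepsilon^2=KL$, the display says that $\mathbb E_\mu[Z\mid E]\le(1-2c)L$.

By Markov's inequality, $E'=E\cap\{Z\le(1-c)L\}$ has $\mu$-probability at least $c\,\mathbb P_\mu(E)$. Lemma 6 gives $\mathbb P_\nu(E')\ge e^{-(1-c)L-O(\sqrt L)}>\delta$. On $E'$, the Cauchy–Schwarz inequality bounds the regret under $\nu$ from below by

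$$T\varepsilon\theta+T\varepsilon\rho_0-\sum_t(\nu-\mu)(x_t)\ge(\kappa+2\eta)T\varepsilon-\sqrt{2TL}.$$

This exceeds $\kappa T\varepsilon$, because $\sqrt{TL}=T\varepsilon/\sqrt K$. We have a contradiction. ∎

## 5 The Leading Constant

*Proof of Theorem 4.* Direct integration gives $\frac12\int(y-\|x\|)_+^2\,dx=c_dy^{d+2}$. For $f=0$, averaging $I_\theta\ge1$ over a period gives $c_d\theta^{d+2}\ge1$. This proves the lower bound, which equals $3^{1/3}$ when $d=1$.

For the upper bounds, fix a periodic $f$. For each $\theta>\max f$, write $y=\theta-f$. We construct a design $w_\theta$ that certifies $\theta$ and has $\langle y^{d+2}\rangle_{w_\theta}\le A$, for a constant $A$.

*General $d$.* Take $A=\frac{2d+3}{(d+3)c_d}$ and $dw_\theta=Ay^{-(d+2)}dx$. Along a ray $u+r\omega$ with $\|\omega\|=1$, put $\rho(r)=r/y(u+r\omega)$. This function runs from $0$ to $\infty$ and has $\rho'\le(1+\rho)/y$ almost everywhere. Therefore

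$$\int_0^\infty\frac{(y-r)_+^2}{y^{d+2}}\,r^{d-1}dr=\int_0^\infty(1-\rho)_+^2\rho^{d-1}\frac{dr}y\ge\int_0^1\frac{(1-\rho)^2\rho^{d-1}}{1+\rho}\,d\rho.$$

The Beta$(d,3)$ law has mean $d/(d+3)$. By Jensen's inequality, the last integral is at least $\frac{d+3}{2d+3}\int_0^1(1-\rho)^2\rho^{d-1}d\rho$. Integrating over directions gives $I_\theta(u)\ge Ac_d\frac{d+3}{2d+3}=1$.

*The case $d=1$.* Consider the Markov chain on $\mathbb R/p\mathbb Z$ that moves from $x$ to a uniform point of $[x-y(x),x+y(x)]$. It is a Feller chain on a compact space, so it has a stationary law. Lift this law to a periodic measure $\pi$, and take $dw_\theta=d\pi/y$. In the sense of distributions,

$$\partial_u^2\,\tfrac12(y(x)-|x-u|)_+^2=\mathbf 1\{|x-u|<y(x)\}-2y(x)\delta_x,$$

where $\delta_x$ is the unit point mass at $x$. Integrating against $w_\theta$ gives twice the one-step image of $\pi$, minus $2\pi$. This vanishes by stationarity.

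So $I_\theta$ is affine and periodic, and hence constant. Scale $w_\theta$ so that $I_\theta\equiv1$. Averaging over a period gives $\langle y^3\rangle_{w_\theta}=3$, so we may take $A=3$.

*Normalizing the mass.* Let $\theta_0$ be the infimum of the levels $\theta>\max f$ with $\langle1\rangle_{w_\theta}\le1$. All sufficiently large levels qualify.

If $\theta_0=\max f$, take a qualifying $\theta$ close to $\theta_0$, and place the missing mass at maximizers of $f$. By Hölder's inequality, the cost is at most $A^{1/(d+2)}+\theta-\max f$.

Otherwise, choose arbitrarily close levels $\theta_-<\theta_0\le\theta_+$ with $\langle1\rangle_{w_{\theta_-}}>1\ge\langle1\rangle_{w_{\theta_+}}$. Both designs certify $\theta_+$, and so does the mixture of them that has unit mass. By Hölder's inequality, its cost is at most $A^{1/(d+2)}+\theta_+-\theta_-$.

In both cases $\varphi(f)\le A^{1/(d+2)}$. The numerical bound $1.09$ is checked directly for $d\le6$. For larger $d$ it follows from $2^{1/9}<1.09$. ∎

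## 6 Conclusions

For high-probability regret, logarithmic space is enough to approach the exact minimax constant of Lipschitz bandits. It is not enough to match the instance-dependent guarantee of unrestricted learners. The optimal loss is a factor $\Theta(\Lambda(K/S))$ for $C\log T\le S\le K/L^2$.

Three questions remain. Our results do not determine the leading constant for expected regret, and our lower bounds do not apply to guarantees that hold only in expectation. We have a closed form for $\kappa_d$ only when $d=1$. Finally, a factor $L$ separates the memory we prove necessary for regret $O(\Psi)$ from the memory we prove sufficient.

## References

A. Agarwal, S. Khanna and P. Patil. A sharp memory-regret trade-off for multi-pass streaming bandits. *COLT*, 2022.

F. Bachoc, T. Cesari and S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. *NeurIPS*, 2021.

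L. P. Barnes, Y. Han and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 21, 2020.

S. Bubeck, R. Munos, G. Stoltz and C. Szepesvári. X-armed bandits. *JMLR*, 12, 2011.

T. L. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization*, 35, 1997.

R. Huang, Z. Lyu, X. Zhu and Z. Huang. Few batches or little memory, but not both: Simultaneous space and adaptivity constraints in stochastic bandits. arXiv:2603.13742, 2026.

R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. *NIPS*, 2004.

R. Kleinberg, A. Slivkins and E. Upfal. Multi-armed bandits in metric spaces. *STOC*, 2008.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6, 1985.

D. Liau, Z. Song, E. Price and G. Yang. Stochastic multi-armed bandits in constant space. *AISTATS*, 2018.

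Z. Lyu and Z. Huang. Memory–batch tradeoffs in Lipschitz bandits. arXiv:2608.07922, 2026.

S. Magureanu, R. Combes and A. Proutiere. Lipschitz bandits: Regret lower bounds and optimal algorithms. *COLT*, 2014.

M. Potfer and V. Perchet. Instance-dependent stochastic Lipschitz bandit. arXiv:2605.29748, 2026.

A. Slivkins. Contextual bandits with similarity information. *JMLR*, 15, 2014.

X. Zhu and Z. Huang. Lipschitz bandits in optimal space. *ICLR*, 2025.
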